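\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\newtheorem{definition}{Definition}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\C{{\mathbb C}}
\def\T{{\mathbb T}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\E{\mathcal{E}}
\def\M{\mathcal{M}}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}
\def\wh{\widehat}

\title{The limit spectra of symmetric circulants\\ and the maximal graph energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all joint limits, in distribution and with second moments, of the local statistics of the entries and of the eigenvalues of large real symmetric circulants. The Parseval identity, applied to shifts and modulations, is the only relation between the two. This holds for vector valued entries and through all matrix sizes. We deduce a description of all limit spectral distributions of circulant graphs on $n$ vertices with band width $b\to\infty$, $b/n\to c$, and of those with degree $d$ when $d,\,n-d\to\infty$. In the band case the maximal energy is $(\kappa(c)+o(1))\,n\sqrt{b/2}$, where $\kappa(c)$ solves an extremal problem for band limited stationary processes. We show that $\kappa(c)=1$ only for $c=\frac12$, and that $0.923<\kappa(0)<0.956$.
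\end{abstract}

\section{Introduction}\label{S1}

The energy $\E(G)$ of a graph is the sum of the absolute values of its eigenvalues. For a circulant graph the eigenvalues form the discrete Fourier transform of the first row of the adjacency matrix. When that row is random their distribution is asymptotically Gaussian \cite{BM,Karg}. Koshkin \cite{Ko} proved, with explicit error terms, that a circulant graph whose jumps are picked from $1,\dots,b$ by tossing a fair coin has energy $(\sqrt{2/\pi}+o(1))\,n\sqrt{b/2}$. He then compared this value with the energies of several other ensembles, in order to see how the circulant structure, the band condition and the degree affect the energy.

Averages cannot tell which features of the spectrum are forced by the structure and which are produced by randomness. For that one has to know which spectra are possible. Suppose that the statistics of the first row are given completely, that is, we know how often each finite pattern of consecutive entries occurs in each part of the row. What can the eigenvalues look like?

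Several results concern one extreme case, when almost all eigenvalues have the same modulus. Paley graphs are circulants of this kind, and they asymptotically attain the Koolen--Moulton bound on the energy \cite{KM,Shp}. Kahane \cite{Kah} constructed ultraflat polynomials with unimodular coefficients, and a recent preprint of OpenAI \cite{OA} does so with coefficients $\pm1$. For sums of $N$ distinct characters Sanders \cite{San} obtained $L^1$ norms of size $(0.953\ldots-o(1))\sqrt N$, in connection with a question of Bourgain. There are also obstructions. Littlewood \cite{Lit} showed that real cosine polynomials with coefficients $\pm1$ are never asymptotically flat. A finitely valued stationary sequence with a spectral gap is periodic \cite{BSW}, and a sequence over a finite alphabet cannot have a transform that is asymptotically flat on a proper arc and negligible outside it \cite{Du}.

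In this paper we answer the question in general. Theorem \ref{Main} states that the local statistics of an even sequence and those of its Fourier transform can be prescribed simultaneously if and only if they satisfy the Parseval identity. Both may be vector valued, may vary with the position, and may have arbitrary dependence between neighboring terms. The flatness results above prescribe an alphabet on one side and a modulus on the other, whereas here the whole law is prescribed on both sides. Asymptotic extremal problems about the bulk of the spectrum thereby become problems about stationary processes. We carry this out for the band circulant and band Toeplitz graphs of \cite{Ko}, and for circulant graphs of a given degree.

Three devices in the proof come from \cite{OA} and its predecessors: trigonometric polynomials with pairwise non-parallel frequencies are sampled along quadratic phases, the supports of the resulting waves are packed without overlaps, and their amplitudes are adjusted by prescribing products of linear forms. Our packing argument is a form of the R\"odl nibble \cite{Ro,PS}. The new ingredients are waves that are coherent on both sides of the Fourier transform at once, a matching of Fourier coefficients based on the central limit theorem, and a covering construction that makes an arbitrary matching consistent with the linear relations among the frequencies.

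Section \ref{S2} contains the definitions and the statements, and Section \ref{S3} compares extremal and random energies. In Section \ref{S4} we reduce Theorem \ref{Main} to two lemmas, which are proved in Sections \ref{S5}--\ref{S7}. The results on graphs are derived in Section \ref{S8}, and Section \ref{S9} discusses what remains open.

\section{Preliminaries and main results}\label{S2}

We write $\T=\R/\Z$ and $e(t)=e^{2\pi it}$, and fix a dimension $q\ge1$. A sequence $x:\Z_n\to\R^q$ is {\sl even} if $x(-k)=x(k)$. Its Fourier transform
$$
\wh x(r):=\frac1{\sqrt n}\sum_{k\in\Z_n}x(k)\,e(-kr/n)
$$
is then real and even as well. For $q=1$ the numbers $\sqrt n\,\wh x(r)$ are the eigenvalues of the symmetric circulant with first row $x$.

\begin{definition}
The {\sl local law} of $x$ is the distribution of $\big(k/n,\,(x(k+u))_{u\in\Z}\big)$, where $k$ is uniform on $\Z_n$. A {\sl field} is a random pair $(\tau,X)$ in $\T\times(\R^q)^\Z$ such that $\tau$ is uniform, $\EE|X(0)|^2<\infty$, and both $(\tau,X(\,\cdot+1))$ and $(-\tau,X(-\,\cdot\,))$ have the same law as $(\tau,X)$.
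\end{definition}

\noindent Thus a field is a stationary process whose law may depend on a position $\tau$. We compare laws in the quadratic Wasserstein distance $W$ associated with the metric
$$
\Big({\rm dist}(\tau,\tau')^2+\sum_{u\in\Z}2^{-|u|}\,|X(u)-X'(u)|^2\Big)^{1/2},
$$
and write $x_n\to(\tau,X)$ if the local laws of $x_n$ converge in $W$ to the law of $(\tau,X)$. Equivalently, the finite dimensional distributions converge and $\frac1n\sum_k|x_n(k)|^2\to\EE|X(0)|^2$. Every such limit of even sequences is a field.

\begin{theorem}\label{Main}
Let $(\tau,X)$ and $(\sigma,Y)$ be fields. There exist even sequences $x_n:\Z_n\to\R^q$, $n=1,2,\dots$, with $x_n\to(\tau,X)$ and $\wh x_n\to(\sigma,Y)$ if and only if
\begin{equation}\label{Pars}
\EE\big[e(v\tau)\,X(u)X(0)^T\big]=\EE\big[e(u\sigma)\,Y(0)Y(v)^T\big]\qquad\text{for all }u,v\in\Z .
\end{equation}
The condition is necessary even for convergence along a subsequence of sizes.
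\end{theorem}

\noindent The simplest case is when $X$ and $Y$ have independent identically distributed terms and are independent of the positions.

\begin{corollary*}
Any two centered laws on $\R^q$ with the same finite covariance matrix are the limit distributions of the values of $x_n$ and of $\wh x_n$, respectively, for some even sequences $x_n$.
\end{corollary*}

A circulant graph has vertex set $\Z_n$, and $i,j$ are adjacent when $i-j$ or $j-i$ belongs to a set of {\sl jumps}. A Toeplitz graph is defined in the same way on $\{1,\dots,n\}\subset\Z$. The graph has {\sl band width} $b<\frac n2$ if its jumps lie in $\{1,\dots,b\}$. We say that a real stationary process $Y$ has spectral density $s$ if $\EE\,Y(t)Y(0)=\int e(t\xi)s(\xi)\,d\xi$.

\begin{definition}
For $0<c\le\frac12$ let $\M_c$ be the set of laws of $Y(0)$, where $Y$ is a real stationary process on $\Z$ with a spectral density bounded by $s_c:=\frac1{2c}\mathbf 1_{[-c,c]}$. Let $\M_0$ be defined in the same way by processes on $\R$ and $s_0:=\frac12\mathbf 1_{[-1,1]}$. Set
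$$
\kappa(c):=\sup_{\mu\in\M_c}\int|y|\,d\mu(y).
$$
\end{definition}

\begin{theorem}\label{Band}
Let $b=b(n)<\frac n2$ satisfy $b\to\infty$ and $\frac bn\to c$. A law $\mu$ is the limit distribution of the eigenvalues, divided by $\sqrt{b/2}$, of some circulant graphs $G_n$ on $n$ vertices with band width $b$ if and only if $\mu\in\M_c$. The graphs can be chosen so that each binary word of any fixed length $k$ occurs in the indicator of the jump set on $\{1,\dots,b\}$ with frequency $2^{-k}+o(1)$. If $c=0$ the same holds for Toeplitz graphs.
\end{theorem}

\begin{theorem}\label{Energy}
Under the assumptions of Theorem \ref{Band}, the maximal energy of a circulant graph on $n$ vertices with band width $b$ is
$$
\big(\kappa(c)+o(1)\big)\,n\sqrt{b/2}\,,
$$
and for $c=0$ so is the maximal energy of a Toeplitz graph with band width $b$. We have $\kappa(\frac12)=1$, $\kappa(0)\le\kappa(c)<1$ for $c<\frac12$, and
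$$
0.923<\frac{\sqrt{7\zeta(3)}}{\pi}\le\kappa(0)<0.956 .
$$
\end{theorem}

\begin{theorem}\label{Degree}
Let $d=d(n)$ satisfy $d\to\infty$ and $n-d\to\infty$, with $nd$ even. The limit distributions of the eigenvalues, divided by $\sqrt{d(1-d/n)}$, of $d$-regular circulant graphs on $n$ vertices are exactly the laws with mean $0$ and variance at most $1$. The maximal energy of such a graph is $(1+o(1))\,n\sqrt{d(1-d/n)}$.
\end{theorem}

\section{Comparison of extremal and random energies}\label{S3}

Measure the energy of band graphs in units of $n\sqrt{b/2}$. The Cauchy--Schwarz inequality gives the asymptotic upper bound $1$, and a random graph has energy $\sqrt{2/\pi}=0.797\ldots$ \cite{Ko}. The real part of a flat polynomial with equidistributed argument gives $2\sqrt2/\pi=0.900\ldots$ By Theorem \ref{Energy} the true maximum is larger than this, so extremal band circulants are not obtained from flat polynomials in that way. By Theorem \ref{Band} their jump sets can nevertheless have the same word frequencies as random ones.

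The proof of Theorem \ref{Energy} also shows that the maximum of $\|f\|_1/\|f\|_2$ over $f(t)=\sum_{k=1}^b\pm\cos kt$ converges to $\kappa(0)$. Thus $\kappa(0)$ is the asymptotically sharp constant in Littlewood's theorem for these polynomials.

In \cite{Ko} the band ensemble is compared with circulants of fixed degree \cite{BSh} and with general regular graphs. At the extremal level the comparison has a simple outcome. The conditions on the limit law in Theorem \ref{Degree} are necessary for arbitrary $d$-regular graphs. Therefore, in this range of degrees, circulants already realize every limit spectral distribution that regular graphs can have, and they attain the same maximal energy to leading order. It is the band condition with $c<\frac12$ that lowers the constant.

Applying Theorem \ref{Degree} to the uniform law on $\{\pm1\}$ with $d=o(n)$, one sees from its proof that there are finite symmetric sets $A\subset\Z$ with $\|\sum_{k\in A}e(kt)\|_1=(1-o(1))\sqrt{|A|}$. This should be compared with \cite{San}.

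\section{Outline of proof}\label{S4}

By the Parseval identity, every even $x$ satisfies
$$
\frac1n\sum_ke(vk/n)\,x(k+u)\,x(k)^T=\frac1n\sum_re(ur/n)\,\wh x(r)\,\wh x(r+v)^T .
$$
Convergence in $W$ allows us to pass to the limit on both sides, which proves the necessity of \eqref{Pars}.

For sufficiency we use finite matrices whose rows are read as trigonometric polynomials describing $x$, and whose columns are read as trigonometric polynomials describing $\wh x$. Call a finite set of vectors $j=(j_0,j')\in\Z\times\Z^M$ {\sl admissible} if all the {\sl heights} $j_0$ are positive and the vectors $j'$ of its members are nonzero and pairwise non-parallel.

\begin{definition}\label{pattern}
A {\sl pattern} consists of admissible sets $J$ (columns) and $L$ (rows), positive weights with $2\sum_J\alpha_j^2=2\sum_L\beta_l^2=1$, and coefficients $\rho_{jl}\in\C^q$. Let $\omega,\omega'\in\T$ and let $\phi$ be uniform on $\T^{1+M}$. The {\sl row law} at $(\omega,\omega')$ is obtained by picking $l$ with probability $2\beta_l^2$ and forming
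\begin{equation}\label{row}
\Big(l_0\omega',\ \ u\mapsto\frac2{\beta_l}\Re\sum_{j\in J}\rho_{jl}\,e(j\cdot\phi+uj_0\omega)\Big).
\end{equation}
The {\sl column law} is obtained by picking $j$ with probability $2\alpha_j^2$ and forming
\begin{equation}\label{col}
\Big(j_0\omega,\ \ v\mapsto\frac2{\alpha_j}\Re\sum_{l\in L}\rho_{jl}\,e(l\cdot\phi-vl_0\omega')\Big).
\end{equation}
\end{definition}

\begin{definition}
A {\sl scheme} is a partition of $\T^2$ into a grid of equal squares with rational vertices, together with a pattern for each square, such that for every $t$ the sums $\sum_{j_0=t}\alpha_j^2$ and $\sum_{l_0=t}\beta_l^2$ do not depend on the square. Its row and column laws are obtained by picking $(\omega,\omega')$ uniformly and using the pattern of the square that contains it.
\end{definition}

\begin{lemma}\label{Approx}
If two fields satisfy \eqref{Pars}, then there are schemes whose row and column laws are arbitrarily close in $W$ to the laws of $(\tau,X)$ and $(\sigma,Y)$ respectively.
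\end{lemma}

\noindent The reason is that the Fourier coefficients of many independent copies of a process are nearly Gaussian, so they retain only its covariance. Condition \eqref{Pars} says that the two fields produce the same Gaussians, and hence one list of coefficients can serve both.

To {\sl symmetrize} a law is to average it with its image under $(\tau,X)\mapsto(-\tau,X(-\,\cdot\,))$.

\begin{lemma}\label{Real}
For every scheme and every $\delta>0$, and for all sufficiently large $n$, there is an even $x:\Z_n\to\R^q$ such that the local laws of $x$ and $\wh x$ are within $\delta$ in $W$ of the symmetrized row and column laws.
\end{lemma}

\noindent Here each $\rho_{jl}$ becomes the amplitude of a wave that lives on a box determined by $l$, and whose transform lives on a box determined by $j$. The boxes are then packed so that they fill almost all of $\Z_n$ on both sides.

Symmetrization does not increase the distance to the law of a field. Theorem \ref{Main} therefore follows from the two lemmas by a diagonal argument.

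\section{Gaussian matching}\label{S5}

We first relax the notion of a pattern. A {\sl network} is a finite bipartite multigraph whose vertices are called rows and columns. Each vertex has a positive integer height and a positive weight, the weights being normalized as in Definition \ref{pattern}. Each edge $a$ carries a coefficient $\rho_a\in\C^q$ and two frequencies $j(a),l(a)\in\Z^{1+m}$. The first coordinate of $j(a)$ is the height of the column of $a$, and the first coordinate of $l(a)$ is the height of its row. We require that the $j(a)$ at any one row are pairwise non-parallel, and likewise the $l(a)$ at any one column. The row and column laws are defined by \eqref{row} and \eqref{col}, with sums over the edges at the chosen vertex. In contrast with a pattern, the edges entering one column may have different $j(a)$.

\begin{lemma}\label{Cover}
For every network there is a sequence of patterns, with the same total squared weight at each height, whose row and column laws converge in $W$ to those of the network at every $(\omega,\omega')$.
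\end{lemma}

\begin{proof}
Let $E$ be the edge set. Give each vertex its own $1+m$ indeterminates. For $a\in E$ let $\lambda_a$ be the linear form with coefficient vector $j(a)$ in the indeterminates of the row of $a$. Let $\lambda'_a$ be the form with coefficient vector $l(a)$ in the indeterminates of its column. The $\lambda_a$ are pairwise non-proportional irreducible polynomials, and so are the $\lambda'_a$.

Take as new vertices the pairs $(z,\nu)$, where $z$ is an old vertex and $\nu\in\{0,\dots,T\}^E$. For each edge $a$ from a row $z$ to a column $z'$, join $(z,\nu)$ to $(z',\nu+1_a)$ whenever both exist. Copy the weights and coefficients, dividing all of them by $(T+1)^{|E|/2}$.

Define a homomorphism $\partial$ from $\Z^E$ to the free abelian group on the old vertices by $\partial1_a=z'-z$. Then $z-\partial\nu$ has the same value at both ends of a new edge. Introduce a further indeterminate $t_{z-\partial\nu}$ for each of these values. Label a column $(z,\nu)$ and a row $(z,\nu)$ respectively by
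$$
\Big({\rm height}(z),\ t_{z-\partial\nu}\prod_{a\in E}\lambda_a^{\nu_a}\Big)
\qquad\text{and}\qquad
\Big({\rm height}(z),\ t_{z-\partial\nu}\prod_{a\in E}(\lambda'_a)^{T-\nu_a}\Big),
$$
where polynomials are identified with their coefficient vectors in some $\Z^M$. If two columns have proportional polynomials, then by unique factorization they have the same $\nu$ and the same $z-\partial\nu$, so they coincide. The same is true of rows. Hence both sets of labels are admissible, and we get a pattern by putting zero coefficients on non-edges.

Suppose that $0<\nu_a<T$ for all $a$. The neighbors of the row $(z,\nu)$ have labels $(j(a)_0,\,U\lambda_a)$, where $a$ runs over the edges at $z$ and the nonzero polynomial $U$ does not depend on $a$. These labels are the images of the $j(a)$ under one injective homomorphism $\Z^{1+m}\to\Z^{1+M}$ that preserves the first coordinate. The dual map of tori preserves Haar measure, so \eqref{row} has the same law for $(z,\nu)$ as for $z$. The neighbors of the column $(z,\nu)$ have exponents $\nu-1_a$, hence labels of the form $(l(a)_0,\,U'\lambda'_a)$, and the same argument applies. The remaining vertices have total probability $O(1/T)$ and give uniformly bounded processes. Now let $T\to\infty$.
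\end{proof}

\begin{proof}[Proof of {\rm\bf Lemma \ref{Approx}}]
Let $H$ be a large integer. We construct a scheme for which the squared distances are $O(1/H)$, with constants depending only on the two fields.

{\sl Smoothing.} By \eqref{Pars} and the Riemann--Lebesgue lemma,
$$
\EE\,X(u)\cdot X(0)=\EE\,e(u\sigma)|Y(0)|^2\to0\qquad\text{as }u\to\infty .
$$
So the Ces\`aro means of $X$ tend to $0$ in $L^2$, and $\EE[X(0)\,|\,\tau]=0$. Similarly $\EE[Y(0)\,|\,\sigma]=0$.

Let $F(t)=\sum_{|u|<H}(1-\frac{|u|}H)e(ut)$ be the Fej\'er kernel. For $t\in\T$ denote by $X_t$ the process $X$ under the probability measure $F(t-\tau)\,d\PP$, and define $Y_t$ in the same way. These processes are stationary and centered, and their laws are continuous in $t$. For uniform $t$ the law of $(t,X_t)$ is that of $(\tau,X)$ with independent noise of density $F$ added to $\tau$. The squared distance between the two is $O(1/H)$. The function $V(t):=\EE|X_t(0)|^2$ is continuous, is $O(H)$, and has integral $O(1)$. Expanding $F$ and using \eqref{Pars} gives
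\begin{equation}\label{cov}
\EE\,ZZ^*=\EE\,Z'Z'^*=:H\,S(t,t'),\qquad
Z:=\sum_{u=0}^{H-1}X_t(u)e(-ut'),\quad Z':=\sum_{v=0}^{H-1}Y_{t'}(v)e(vt).
\end{equation}
Indeed, on both sides $S(t,t')$ is the sum over $|u|,|v|<H$ of the matrices \eqref{Pars} multiplied by $(1-\frac{|u|}H)(1-\frac{|v|}H)\,e(-vt-ut')$.

{\sl Towers.} For small $h>0$ put $k_h=\lfloor(1-1/H)/(hH)\rfloor$. Call $\omega$ {\sl good} if there are $k_h$ closed arcs $C$ of length $h$ such that all the arcs $C+u\omega$, $0\le u<H$, are disjoint. The good set is open and symmetric. An irrational rotation has Rokhlin towers of height $H$ and of measure arbitrarily close to $1$ whose bases are finite unions of arcs. Hence each irrational $\omega$ is good for all small $h$. Fix $h<H^{-2}$ so small that the good set has measure greater than $1-H^{-2}$ and $h\,(1+\max{\rm tr}\,S)<1/H$.

The numbers $p_j=h^{-1}|\wh{\mathbf 1}_{[0,h]}(j)|^2$, $j\in\Z$, sum to $1$, and $p_0=h$. So there is a finite set $I$ of positive integers with $p_j>0$ on $I$ and
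\begin{equation}\label{tail}
(1+\max{\rm tr}\,S)\sum_{j\notin\pm I}p_j<1/H .
\end{equation}
For $j\in I$ define $\gamma_j>0$ by $\gamma_j^2=p_j/(2\sum_{i\in I}p_i)$. The {\sl ideal row law} at $(\omega,\omega')$ is the law of $(l\omega',X_{l\omega'})$, where $l\in I$ is picked with probability $2\gamma_l^2$. The ideal column law is defined similarly by $(j\omega,Y_{j\omega})$.

Fix good $\omega,\omega'$. For $l\in I$ define a random function $A_l:\T\to\R^q$ as follows. Take an independent copy $X^C$ of $X_{l\omega'}$ for each arc $C$ of the tower of $\omega$. Let the function equal $X^C(u)$ on $C+u\omega$ and $0$ off the tower, and then rotate the circle by an independent uniform angle. For uniform $\phi$ the process $u\mapsto A_l(\phi+u\omega)$ can be coupled with $X_{l\omega'}$ so that they agree at lag $u$ outside an event of probability at most $(2+|u|)/H$. This event is independent of the copies, so the squared distance between the laws is $O(V(l\omega')/H)$. Define $B_j$, $j\in I$, in the same way, placing copies of $Y_{j\omega}(v)$ on the arcs $C-v\omega'$ of a tower of $-\omega'$.

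The copies are independent and centered. Therefore \eqref{cov} gives, with $\theta=hHk_h\le1$,
\begin{equation}\label{cov2}
\EE\,\wh A_l(j)\wh A_l(j)^*=\theta p_j\,S(l\omega',j\omega),\qquad
\EE\,\wh B_j(l)\wh B_j(l)^*=\theta p_l\,S(l\omega',j\omega).
\end{equation}
Delete from $A_l$ and $B_j$ all frequencies outside $\pm I$. By \eqref{tail} the mean square error is at most $1/H$. For $j,l\in I$ the random vectors $\wh A_l(j)/\gamma_j$ and $\wh B_j(l)/\gamma_l$ have the same covariance by \eqref{cov2}. Because of the random rotation, their laws are invariant under multiplication by unimodular scalars.

{\sl Central limit theorem.} Cut $\T^m$ into $2^m$ cubes of side $\frac12$. Let $\mathbf A_l(\phi,y)$ be the function on $\T\times\T^m$ that equals an independent copy of $A_l(\phi)$ for $y$ in each cube, and define $\mathbf B_j$ likewise. For $f\in\Z^m$ put $g_f=2^{m/2}|\wh{\mathbf 1}_{[0,1/2]^m}(f)|$. Then
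$$
\mathbf A_l=2\Re\sum_{j\in I}\sum_f\gamma_jg_f\,\xi_{jlf}\,e(j\phi+f\cdot y),\qquad
\mathbf B_j=2\Re\sum_{l\in I}\sum_f\gamma_lg_f\,\eta_{jlf}\,e(l\phi+f\cdot y).
$$
By the invariance just noted, for every $f$ the vector $\xi_{jlf}$ is distributed as $2^{-m/2}$ times a sum of $2^m$ independent copies of $\wh A_l(j)/\gamma_j$. The same holds for $\eta_{jlf}$ and $\wh B_j(l)/\gamma_l$. As $m\to\infty$ both laws converge, with second moments, to the same complex Gaussian law. For large $m$ their quadratic Wasserstein distance is thus less than $1/H$ for all $j,l,f$.

The numbers $g_f^2$ form a product probability distribution under which each coordinate of $f$ is $\pm1$ with probability $4/\pi^2$. For large $m$ we may therefore restrict $f$, with mean square error at most $1/H$, to a finite set of vectors that have a coordinate equal to $\pm1$. The remaining frequencies $(j,f)$, $j\in I$, are primitive and have positive first coordinates, so they are pairwise non-parallel.

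{\sl Matching.} Take $R$ independent copies $\mathbf A^i_l$ and $\mathbf B^i_j$ of each truncated function. Apply the law of large numbers in the Wasserstein distance. For large $R$ there is an outcome with the following two properties. First, the laws of $u\mapsto\mathbf A^i_l(\phi+u\omega,y)$ and $v\mapsto\mathbf B^i_j(\phi-v\omega',y)$, with $i,\phi,y$ uniform, are within $1/H$ of their expectations. Second, for each $(j,l,f)$ there is a permutation $\pi_{jlf}$ of $\{1,\dots,R\}$ with
\begin{equation}\label{match}
\frac1R\sum_{i=1}^R\big|\xi^i_{jlf}-\eta^{\pi_{jlf}(i)}_{jlf}\big|^2<H^{-2}.
\end{equation}
Form a network with rows $(l,i)$ of height $l$ and weight $\gamma_l/\sqrt R$, and columns $(j,i)$ of height $j$ and weight $\gamma_j/\sqrt R$. For each $(j,l,f,i)$ join the row $(l,i)$ to the column $(j,\pi_{jlf}(i))$ by an edge $a$ with
$$
j(a)=(j,f),\qquad l(a)=(l,f),\qquad\rho_a=\gamma_j\gamma_lg_f\,\xi^i_{jlf}/\sqrt R .
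$$
Its rows give exactly the polynomials $\mathbf A^i_l$. By \eqref{match} its columns give the $\mathbf B^i_j$ up to a weighted mean square error $H^{-2}$.

Lemma \ref{Cover} now provides a pattern whose row law at $(\omega,\omega')$ is within squared distance
\begin{equation}\label{err}
O\Big(\frac1H\Big)\Big(1+\sum_{l\in I}2\gamma_l^2\,V(l\omega')\Big)
\end{equation}
of the ideal one, and similarly for the column law. Its total squared weight at height $t$ is $\gamma_t^2$ on both sides.

{\sl The scheme.} By continuity the same pattern satisfies \eqref{err}, with the constant doubled, in a neighborhood of $(\omega,\omega')$. Take a compact set of good pairs of measure $1-O(H^{-2})$, and a grid so fine that every square meeting this set lies in one such neighborhood. Use the corresponding patterns on these squares. On the other squares use one of these patterns with its coefficients set to zero, which costs $O(H^{-2})\cdot O(H)$. The ideal row laws average to the law of $(t,X_t)$ with uniform $t$, and $W^2$ is jointly convex. Integrating \eqref{err} and its analog for columns completes the proof.
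\end{proof}

\section{Packing}\label{S6}

Fix a scheme and an integer $D\ge1$. After padding labels with zeros, all its patterns have the same $M$. Let $\Omega$ be the torus of parameters $\pi=(\omega,\omega',\Theta',P')$, where $\Theta'$ and $P'$ are $(2D-1)\times M$ matrices over $\T$. For the labels $j\in\pm J$ and $l\in\pm L$ of the pattern at $(\omega,\omega')$ define the {\sl centers}
$$
c_j=(j_0\omega,\ \Theta'j'),\qquad c_l=(P'l',\ l_0\omega').
$$
They lie in two disjoint copies of $\T^{2D}$, one for columns and one for rows. Suppose that each label $i$ of each pattern is given a closed parallelepiped $K_i=K_{-i}\subset\R^{2D}$ centered at $0$, of volume $\alpha_i^2$ for a column and $\beta_i^2$ for a row. A {\sl tile} $(\pi,\eps)$ is the family of {\sl boxes} $c_i+\eps K_i$. It has total volume $\eps^{2D}$ in each copy of the torus.

\begin{lemma}\label{Pack}
There is a sequence of finite families of tiles such that all boxes in a family are disjoint, the largest $\eps$ tends to $0$, and the measures $\sum\eps^{2D}\delta_{(\omega,\omega')}$ converge weakly to Lebesgue measure on $\T^2$.
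\end{lemma}

\begin{proof}
Call a point {\sl generic} if all its coordinates are irrational. Call a tuple of points {\sl separated} if they are generic and no two of them are equal or opposite. Let $k(\pi)=|J|+|L|$ be the number of pairs of opposite centers.

Each $c_i$ extends to a homomorphism of $\Omega$ onto $\T^{2D}$. For generic $p$ take the Haar probability measure of the fiber $\{c_i=p\}$, restrict it to the square to which $i$ belongs, and multiply it by the volume of $K_i$. Let $\mu_p$ be the sum of these measures over all squares and all labels on the side of $p$. The law of $(\omega,\omega')$ on a fiber depends only on $p$ and the first coordinate of $i$, and gives no mass to the boundaries of the squares. So the condition on the weights in a scheme makes $\mu_p$ a probability measure.

If $i'\ne\pm i$, then by admissibility the $2D-1$ coordinates of $c_{i'}$ that come from $\Theta'$ or $P'$ are uniform and independent of $c_i$. Hence on the fiber $\{c_i=p\}$ the other centers are almost surely generic and have laws without atoms. A coincidence $c_{i'}=\pm c_{i''}$ between different pairs forces $\Theta'$ or $P'$ to annihilate a nonzero integer vector. If that vector is parallel to the $\Z^M$ part of $i$, this is impossible because $p$ is generic. Otherwise it has probability $0$. Consequently, for two independent samples $\pi,\tilde\pi$ from $\mu_p$, their centers taken up to sign almost surely form a separated tuple of $k(\pi)+k(\tilde\pi)-1$ points. For two Haar samples from $\Omega$ they form a separated tuple of $k(\pi)+k(\tilde\pi)$ points.

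Fix $\delta>0$ and put $r_s=e^{-s\delta}$. We construct random open symmetric sets $U_s$, starting with the union $U_0$ of the two tori. Given $U_s$ and a small $\eps_s$, sample a Poisson process of tiles $(\pi,\eps_s)$ with intensity
$$
\delta\,r_s^{1-k(\pi)}\,\eps_s^{-2D}\,d\pi,
$$
restricted to tiles whose boxes are disjoint and lie in $U_s$. Remove all their boxes from $U_s$ to obtain $U_{s+1}$. The centers have absolutely continuous intensities, so a fixed point almost surely does not lie on the boundary of $U_s$. All limits below are iterated limits in which the later scales tend to $0$ first. We claim that
\begin{equation}\label{indep}
\PP\{p_1,\dots,p_a\in U_s\}\to r_s^{\,a}\qquad\text{for every separated tuple.}
\end{equation}

This is clear for $s=0$. Assume it for $s$, let $G$ be the set of $\pi$ with all centers in $U_s$, and put
$$
\Delta(p)=\int_Gr_s^{1-k(\pi)}\,d\mu_p(\pi).
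$$
Fibers over points of $p+\eps_sK_i$ are translates by $O(\eps_s)$ of the fiber over $p$. By dominated convergence, as $\eps_s\to0$ the intensity of tiles covering $p$ tends almost surely to $\delta\Delta(p)$. The intensity of tiles covering two separated points is $O(\eps_s^{2D-1})$, by the independence noted above. Therefore
$$
\PP\{p_1,\dots,p_a\in U_{s+1}\,|\,U_s\}\to\prod_{t=1}^a\mathbf 1_{U_s}(p_t)\,e^{-\delta\Delta(p_t)}.
$$
Applying \eqref{indep} to the centers of one sample and of two samples from $\mu_p$ gives $\EE\Delta(p)\to r_s$ and $\EE\Delta(p)^2\to r_s$. Since $\Delta$ vanishes outside $U_s$, it follows that $\EE(\Delta(p)-\mathbf 1_{U_s}(p))^2\to0$. This proves \eqref{indep} for $s+1$.

Let $\psi$ be a continuous function on $\T^2$. Given $U_s$, the sum of $\eps_s^{2D}\psi(\omega,\omega')$ over the tiles of stage $s$ has variance $O(\eps_s^{2D})$, and its mean tends to $\delta\int_Gr_s^{1-k(\pi)}\psi\,d\pi$. By \eqref{indep} and another second moment computation, the last quantity tends in probability to $\delta r_s\int\psi$.

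Run the stages $s<T/\delta$, where $T$ is fixed. As $\delta\to0$ we have $\sum_s\delta r_s\to1-e^{-T}$. Tiles of different stages are disjoint by construction. Discard each tile that meets another tile of its own stage. Two independent Haar tiles meet with probability $O(\eps_s^{2D})$, so the expected volume discarded at one stage is $O_T(\delta^2)$. The total is $O_T(\delta)$. Choose $T$ large, then $\delta$ small, and then the scales. With positive probability the resulting family gives the integrals of finitely many prescribed functions $\psi$ to any prescribed accuracy.
\end{proof}

\section{Bilinear waves}\label{S7}

The next lemma is an exact form, with signs, of a step in \cite{OA}.

\begin{lemma}\label{Forms}
Let $J$ be admissible, let $\alpha_j>0$ for $j\in J$, and let $D\ge|J|$. Then there are real vectors $v_1,\dots,v_D$ with $\prod_{s=1}^D(j\cdot v_s)=\alpha_j$ for all $j\in J$.
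\end{lemma}

\begin{proof}
Enumerate $J$ as $j^1,\dots,j^k$. For $s\le k$ choose $u_s$ orthogonal to $j^s$ and to no other member of $J$, and put $v_s=u_s+t_sj^s$. For $s>k$ choose $v_s$ orthogonal to no member of $J$. The map $t\mapsto\big(\prod_sj\cdot v_s\big)_{j\in J}$ vanishes at $t=0$, and its derivative there is diagonal and invertible. So its image contains a small positive multiple of $(\alpha_j)$. It remains to rescale $v_1$.
\end{proof}

\begin{proof}[Proof of {\rm\bf Lemma \ref{Real}}]
Choose $D$ divisible by $4$ and at least as large as every $|J|$ and $|L|$ in the scheme. For each pattern choose vectors with $\prod_sj\cdot v_s=\alpha_j$ and $\prod_sl\cdot w_s=\beta_l$. These equalities extend to negative labels if we set $\alpha_{-j}=\alpha_j$ and $\beta_{-l}=\beta_l$. Let $V_j$ be the diagonal $2D\times2D$ matrix with entries $j\cdot v_1,\,j\cdot v_1,\dots,j\cdot v_D,\,j\cdot v_D$, and define $W_l$ from the $w_s$ in the same way. These matrices are linear in $j$ and $l$, and $\det V_j=\alpha_j^2$, $\det W_l=\beta_l^2$.

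{\sl Coordinates on $\Z_n$.} Put $N=\lfloor n^{1/(2D)}\rfloor$ and $g=(1,N,\dots,N^{2D-1})$. Write $n=\nu\cdot g$ with integers $0\le\nu_s<N$ for $s<2D$ and $\nu_{2D}=N+O(1)$. The lattice of $z\in\Z^{2D}$ with $z\cdot g\equiv0\pmod n$ has the basis
$$
N\mathbf e_1-\mathbf e_2,\quad\dots,\quad N\mathbf e_{2D-1}-\mathbf e_{2D},\quad\nu .
$$
Let $B_n$ be the matrix with these columns, so that $B_n^Tg=n\mathbf e_{2D}$. It suffices to prove the lemma along a further subsequence of any given sequence of sizes. So we may assume that $B_n/N$ converges to a matrix $B$, and then $\det B=1$.

Represent an entry index $k\equiv z\cdot g$ by the point $B_n^{-1}z\in\T^{2D}$, whose last coordinate is $k/n$. These points equidistribute because the mesh of their lattice tends to $0$. Represent an eigenvalue index $r$ by the point $rg/n\in\T^{2D}$, whose first coordinate is $r/n$. These points equidistribute by Weyl's criterion, since $0<|y\cdot g|<n$ for each fixed nonzero $y\in\Z^{2D}$ and large $n$.

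Let $Q=[-\frac12,\frac12]^{2D}$ and fix a small $\eta>0$. Let $\chi$ be a smooth even function with values in $[0,1]$, supported in $Q$ and equal to $1$ on $(1-\eta)Q$. Take a family of tiles from Lemma \ref{Pack} for the shapes $K_j=V_jQ$ and $K_l=B^{-1}W_lQ$. The family stays fixed as $n\to\infty$.

{\sl The waves of one tile.} Lift the parameter of the tile to real matrices $\Theta,P$ with $c_j\equiv\Theta j$ and $c_l\equiv Pl$. The first row of $\Theta$ is $(\omega,0,\dots,0)$ and the last row of $P$ is $(\omega',0,\dots,0)$. Put $z_l=B_nPl$ and $\zeta_j=\Theta j$. Let $\Gamma$ be a $(1+M)\times(1+M)$ matrix with independent entries uniform on $[0,1]$, chosen independently for different tiles. For $j\in\pm J$, $l\in\pm L$ and $z\in\R^{2D}$ define
\begin{equation}\label{wave}
\Psi_{jl}(z)=\chi\Big(\frac{W_l^{-1}(z-z_l)}{N\eps}\Big)\,
e\Big(\zeta_j\cdot z+\frac{\langle V_jW_l^{-1}(z-z_l),\,z-z_l\rangle}{2N}+j^T\Gamma l\Big).
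\end{equation}
On $\R^2$ the Fourier transform of $e(\lambda|z|^2/2)$ is $(i/\lambda)\,e(-|\zeta|^2/(2\lambda))$, for either sign of $\lambda$. Apply this in each of the $D$ coordinate planes, after writing $\chi$ as a Fourier integral. Since $i^D=1$, the Fourier transform of \eqref{wave} on $\R^{2D}$ is
\begin{multline}\label{wavehat}
\wh\Psi_{jl}(\zeta)=N^D\frac{\beta_l}{\alpha_j}\,\chi_N\Big(\frac{V_j^{-1}(\zeta-\zeta_j)}\eps\Big)\\
\times e\Big(-z_l\cdot(\zeta-\zeta_j)-\frac N2\langle W_lV_j^{-1}(\zeta-\zeta_j),\,\zeta-\zeta_j\rangle+j^T\Gamma l\Big).
\end{multline}
Here $\wh\chi_N(y)=\wh\chi(y)\,e\big(-\langle(V_jW_l)^{-1}y,y\rangle/(2N\eps^2)\big)$, so $\chi_N\to\chi$ in the Schwartz space.

In \eqref{wave} the cutoff does not depend on $j$ and the phase is linear in $j$, say $j\cdot\phi_l(z)$. In \eqref{wavehat} the limiting cutoff does not depend on $l$ and the phase is linear in $l$, say $l\cdot\phi'_j(\zeta)$. Extend the coefficients by $\rho_{-j,-l}=\rho_{jl}$ and $\rho_{-j,l}=\rho_{j,-l}=\overline{\rho_{jl}}$, and set
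$$
\Psi=\sum_{j\in\pm J}\ \sum_{l\in\pm L}\frac{\rho_{jl}}{\beta_l}\,\Psi_{jl}.
$$
The function $\Psi$ is real and even, because $\Psi_{-j,l}=\overline{\Psi_{jl}}$ and $\Psi_{-j,-l}(z)=\Psi_{jl}(-z)$.

{\sl The sequence.} Define $x$ by the first formula below. The second follows by Poisson summation:
$$
x(k)=\sum_{\rm tiles}\ \sum_{z\in\Z^{2D},\ z\cdot g\equiv k}\Psi(z),\qquad
\wh x(r)=\frac1{\sqrt n}\sum_{\rm tiles}\ \sum_{y\in\Z^{2D}}\wh\Psi\Big(\frac{rg}n+y\Big).
$$
The boxes are closed and disjoint, $NB_n^{-1}\to B^{-1}$, and $N^D/\sqrt n\to1$. So for large $n$ at most one row box contributes to $x(k)$. Up to a uniform $o(1)$, at most one column box contributes to $\wh x(r)$. In particular $x$ and $\wh x$ are bounded by a constant that depends only on the scheme. At points of the boxes of $l\in L$ and $j\in J$ where the cutoffs equal $1$,
$$
x(k)=\frac2{\beta_l}\Re\sum_{j\in J}\rho_{jl}\,e\big(j\cdot\phi_l(z)\big),\qquad
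\wh x(r)=\frac2{\alpha_j}\Re\sum_{l\in L}\rho_{jl}\,e\big(l\cdot\phi'_j(\zeta)\big)+o(1).
$$
At these points $k/n=l_0\omega'+O(\eps)$ and $r/n=j_0\omega+O(\eps)$.

Replacing $k$ by $k+u$ moves $z$ by $u\mathbf e_1$, and replacing $r$ by $r+v$ moves $\zeta$ by $vg/n$. On the boxes $z-z_l=O(N\eps)$ and $\zeta-\zeta_j=O(\eps)$. Also $g/n=O(1/N)$ and $z_l\cdot g/n=l_0\omega'$. Hence for fixed $u,v$
\begin{align*}
j\cdot\phi_l(z+u\mathbf e_1)&=j\cdot\phi_l(z)+uj_0\omega+O(\eps)+o(1),\\
l\cdot\phi'_j(\zeta+vg/n)&=l\cdot\phi'_j(\zeta)-vl_0\omega'+O(\eps)+o(1).
\end{align*}
Finally, $\phi_l(z)$ and $\phi'_j(\zeta)$ contain the summands $\Gamma l$ and $\Gamma^Tj$, so each of them is uniform on $\T^{1+M}$. Thus, up to the stated errors, windows of $x$ and $\wh x$ at such points have the laws \eqref{row} and \eqref{col}. By evenness the boxes of $-l$ and $-j$ give the reflected laws. By equidistribution the proportions of indices in the boxes tend to $\eps^{2D}\beta_l^2$ and $\eps^{2D}\alpha_j^2$.

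All the processes involved are uniformly bounded. So closeness in $W$ can be checked on finitely many Lipschitz test functions of the position and of a finite window. Let $\bar\eps$ be the largest scale in the family. Consider the average of a test function under the local law of $x$ or of $\wh x$. Up to an error
$$
O\Big(\eta+\bar\eps+1-\sum\eps^{2D}\Big)+o(1),
$$
it is a sum of independent contributions of the tiles. The contribution of a tile is $O(\eps^{2D})$. Its mean is $\eps^{2D}$ times the integral of the test function under the symmetrized row or column law at $(\omega,\omega')$. That integral is bounded, and is continuous in $(\omega,\omega')$ on each square. By Lemma \ref{Pack} the sum of the means approaches the integral under the symmetrized law of the scheme. The variance of the sum is $O(\bar\eps^{\,2D})$.

Choose $\eta$ small, then the family of tiles, and then $n$ large. By Chebyshev's inequality some choice of the matrices $\Gamma$ serves all the test functions on both sides.
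\end{proof}

\section{Circulant and Toeplitz graphs}\label{S8}

We need two elementary estimates. Let $f(t)=\sum_{|k|<n/2}f_ke(kt)$. The Parseval identity on $\Z_n$, applied for each fractional part of $nt$, gives
\begin{equation}\label{sample}
\int_0^1\big|f(t)-f(\lfloor nt\rfloor/n)\big|^2dt\le4\pi^2\sum_k(k/n)^2|f_k|^2 .
\end{equation}
Next, write the entries of a band circulant graph as $(1+\xi_k)/2$, where $\xi_k=\xi_{-k}=\pm1$ for $0<|k|\le b$, and put
$$
f(t)=\frac1{\sqrt{2b}}\sum_{0<|k|\le b}\xi_k\,e(kt).
$$
The Dirichlet kernel bound $\frac1n\sum_r\big|\sum_{0<|k|\le b}e(kr/n)\big|=O(\ln b)$ holds uniformly in $2\le b<\frac n2$ \cite{Ko}. So the eigenvalues divided by $\sqrt{b/2}$ differ from the numbers $f(r/n)$ by $o(1)$ on average.

\begin{proof}[Proof of {\rm\bf Theorem \ref{Band}}]
We first show that every subsequential limit lies in $\M_c$. For $c>0$ consider the stationary process $v\mapsto f((r+v)/n)$ with uniform $r$. Its spectral measure is uniform on the points $k/n$, $0<|k|\le b$, and converges to $s_c(\xi)\,d\xi$. These processes are tight. By Fatou's lemma any weak limit $Y$ satisfies
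$$
\EE\Big|\sum_va_vY(v)\Big|^2\le\int\Big|\sum_va_ve(v\xi)\Big|^2s_c(\xi)\,d\xi
$$
for all finite sums. Hence $Y$ has a spectral density bounded by $s_c$. For $c=0$ use the process $t\mapsto f(\phi+t/b)$ with $\phi$ uniform on $\T$. Its derivative has mean square at most $4\pi^2$, which gives tightness in $C(\R)$, and the same argument applies. By \eqref{sample} the laws of $f(\phi)$ and $f(r/n)$ have the same limits.

Conversely, let $c>0$ and let $\mu\in\M_c$ come from a process $Y$ with density $s\le s_c$. Reversing time with probability $\frac12$, we may assume that $Y$ is reversible. Let $Y_\delta$ equal $Y$ with probability $1-\delta$, and otherwise equal a stationary Gaussian process with density $(s_c-(1-\delta)s)/\delta$. Then $Y_\delta$ is reversible and has density exactly $s_c$. Take $Y_\delta$ independent of $\sigma$, and let $X$ be $\sqrt{s_c(\tau)}$ times an independent sequence of fair signs. Both sides of \eqref{Pars} vanish for $u\ne0$ and equal $\int e(v\xi)s_c(\xi)\,d\xi$ for $u=0$.

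Let $x_n$ be given by Theorem \ref{Main}. Put $\xi_k={\rm sgn}\,x_n(k)$ for $0<|k|\le b$, with ${\rm sgn}\,0=1$, and $\xi_k=0$ otherwise. Since $x_n\to(\tau,X)$, the difference $x_n-\sqrt{n/(2b)}\,\xi$ tends to $0$ in mean square, and the word frequencies of $\xi$ on $\{1,\dots,b\}$ tend to those of fair signs. The transform of $\sqrt{n/(2b)}\,\xi$ is $f(r/n)$, so the law of $f(r/n)$ tends to that of $Y_\delta(0)$. Now let $\delta\to0$ slowly.

If $Y$ is a process on $\R$ with density at most $s_0$, then $v\mapsto Y(c'v)$ has density at most $s_{c'}$. So $\M_0\subset\M_{c'}$ for $0<c'\le\frac12$. Given $\mu\in\M_0$ and a small $c'$, apply the preceding construction on $\Z_{n'}$ with $n'=\lfloor b/c'\rfloor$. The law of $f(r/n')$ then tends to $\mu$. Applying \eqref{sample} for $n'$ and for $n$, we see that it is within $2\pi c'+o(1)$ of the law of $f(r/n)$. Letting $c'\to0$ slowly settles the case $c=0$.

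The Toeplitz and circulant graphs with the same jumps have adjacency matrices that differ only in two $b\times b$ corners. The difference has rank at most $2b$ and trace norm $O(b^{3/2})$. For $b=o(n)$ it affects neither the limit law nor the leading term of the energy.
\end{proof}

\begin{proof}[Proof of {\rm\bf Theorem \ref{Energy}}]
The numbers $f(r/n)$ have mean square $1$, so their first absolute moments converge together with their laws. The asymptotic formula therefore follows from Theorem \ref{Band} and the statement on subsequential limits in its proof. As a set of limits, $\M_c$ is weakly closed. Its second moments are at most $1$, so the supremum $\kappa(c)\le1$ is attained.

Independent signs give $\kappa(\frac12)=1$, and $\M_0\subset\M_c$ gives $\kappa(0)\le\kappa(c)$. Suppose that $\kappa(c)=1$ with $0<c<\frac12$. Then an extremal process takes only the values $\pm1$. By \cite[Thm.~3]{BSW}, a finitely valued stationary process on $\Z$ whose spectral measure does not have full support is periodic. Its spectral measure is then atomic, a contradiction.

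For the lower bound let $\phi,\omega$ be independent and uniform on $[0,1]$. Put $K=\sqrt{7\zeta(3)}/\pi$ and
$$
Y(t)=\frac1K\sum_{k\ {\rm odd},\ 1\le k\le1/\omega}\frac4{\pi k}\,\sin2\pi k(\phi+\omega t).
$$
On $[-1,1]$ this process has spectral density $K^{-2}\sum_{k\ \rm odd}4/(\pi^2k^3)=\frac12$, and outside it has density $0$. For each $\omega$ the function $KY(0)$ of $\phi$ is a partial Fourier sum of ${\rm sgn}\sin2\pi\phi$. Hence
$$
\EE|Y(0)|\ge\EE\big[Y(0)\,{\rm sgn}\sin2\pi\phi\big]=K\,\EE\,Y(0)^2=K .
$$

For the upper bound we estimate $\kappa(\frac16)\ge\kappa(0)$. Let $Y$ have density at most $s_{1/6}$, and let $Z={\rm sgn}\,Y$. Denote their spectral measures in the variable $\theta=2\pi\xi$ by $m_Y$ and $m_Z$. The inequality $\PP\{Z(3)\ne Z(0)\}\le3\,\PP\{Z(1)\ne Z(0)\}$ says that $\int(2-3\cos\theta+\cos3\theta)\,dm_Z\ge0$. Therefore $\int U\,dm_Z\le1$, where
$$
U(\theta):=1-\frac{2-3\cos\theta+\cos3\theta}{2+2\sqrt2}
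=\frac{2\,(\cos\theta+1/\sqrt2)^2\,(\sqrt2-\cos\theta)}{1+\sqrt2}\ge0 .
$$
The Cauchy--Schwarz inequality for the cross spectral measure of $Y$ and $Z$ gives
$$
\big(\EE|Y(0)|\big)^2=\big(\EE\,Y(0)Z(0)\big)^2\le\int U\,dm_Z\int\frac{dm_Y}U
\le\frac3\pi\int_0^{\pi/3}\frac{d\theta}{U(\theta)}=0.9122\ldots<0.956^2 .
$$
The last integral is evaluated by partial fractions in $\cos\theta$.
\end{proof}

\begin{proof}[Proof of {\rm\bf Theorem \ref{Degree}}]
Remove the eigenvalue $d$ from the spectrum of a $d$-regular graph. The other eigenvalues have sum $-d$ and sum of squares $nd(1-d/n)$. Since $d=o\big(n\sqrt{d(1-d/n)}\big)$, this proves the necessity and the upper bound on the energy. The lower bound follows by uniform integrability once the uniform law on $\{\pm1\}$ is realized.

It suffices to realize a centered law $\mu$ of variance exactly $1$, because such laws are weakly dense among those in the statement. By passing to subsequences and to complements, which reflects $\mu$, we may assume that $d/n\to p\le\frac12$. It is also enough to find a symmetric connection set of size $(1+o(1))d$. Indeed, changing $o(d)$ of its elements changes the normalized eigenvalues by $o(1)$ in mean square.

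If $p>0$, apply Theorem \ref{Main} to two sequences of independent terms, the first distributed as standardized Bernoulli variables with parameter $p$ and the second with law $\mu$. Round $x_n$ to the nearer of the two Bernoulli values. The indices rounded to the larger value form the required set, since the centering affects only one eigenvalue.

If $p=0$, fix a small $\delta>0$. Let $Y$ be the stationary Markov chain that at each step is resampled from $\mu$ with probability $\delta$ and otherwise keeps its value. It is reversible and has covariances $(1-\delta)^{|v|}$. So its spectral density $s$ satisfies $s\le2/\delta$ and $\int_{-1/2}^{1/2}t^2s(t)\,dt=O(\delta)$. Define $p(t)\le\frac12$ by $p(t)(1-p(t))=\delta^2s(t)$. Then $p(t)\le4\delta$ and $\bar p:=\int p(t)\,dt=\delta^2(1+O(\delta))$.

Given $\tau$, let $X(u)=(\xi_u-p(\tau))/\delta$, where the $\xi_u$ are independent Bernoulli variables with parameter $p(\tau)$. With $Y$ independent of $\sigma$, condition \eqref{Pars} holds. Apply Theorem \ref{Main} on $\Z_{n'}$ with $n'=\lfloor d/\bar p\rfloor=o(n)$, and round. This gives a symmetric set $A\subset(-n'/2,n'/2)$ of nonzero integers with
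$$
|A|=(1+o(1))d,\qquad\frac1d\sum_{k\in A}(k/n')^2=O(\delta)+o(1),
$$
such that the values of the transform of $(\mathbf 1_A(k)-p(k/n'))/\delta$ have limit law $\mu$. The mean square of $p(k/n')/\delta$ is $O(\delta)$. Hence the values of $d^{-1/2}\sum_{k\in A}e(kt)$ at the points $r/n'$ have a law within $O(\sqrt\delta)+o(1)$ of $\mu$. By \eqref{sample} the same is true for uniform $t$, and then at the points $r/n$. Let $\delta\to0$ slowly.
\end{proof}

\section{Conclusions and generalizations}\label{S9}

We showed that the local statistics of the entries of a large symmetric circulant restrict those of its eigenvalues only through second moments (Theorem \ref{Main}). For graphs this identifies all limit spectral distributions under a band condition or a degree condition (Theorems \ref{Band} and \ref{Degree}). It also shows that the maximal energy of band circulants has an asymptotic constant and gives a variational formula for it (Theorem \ref{Energy}).

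Block circulants were proposed in \cite{Ko} as the next case to study. If the blocks are symmetric and of fixed size, Theorem \ref{Main} applies with $\R^q$ equal to the space of blocks. The normalized spectrum is then the union of the spectra of the matrices $\wh x(r)$, so the theorem describes its possible limits as well.

We did not find a closed form for $\kappa(0)$, and we do not expect either of our bounds to be sharp. The rate at which $\kappa(c)$ approaches $1$ as $c\to\frac12$ is also left open. Our construction passes through many successive limits and gives no useful rate of convergence in $n$. It controls the eigenvalues in distribution and in mean square, and so it does not give the uniform bounds that \cite{OA} achieves for flat polynomials. It would be interesting to know when a bounded field $Y$ can be realized with no outlying eigenvalues.

\end{document}
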